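# RECURRENCE RELATIONS AND THE OPTIMAL ORDER OF SEMILOCAL CONVERGENCE UP TO THE KANTOROVICH BOUND IN SPACES OF CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** At the Kantorovich bound $h=1/2$ the solution of a nonlinear equation may be singular. Newton's method and the fifth order method of Sharma and Gupta may then converge only linearly. We consider equations on a real space $C(S)$, which includes $\mathbb R^N$ with the maximum norm. We assume that the second derivative is Hölder continuous with exponent $\alpha\in(0,1]$ and that $h$ is computed from an integral bound on it, as is customary for systems and integral equations.

We give a method that uses one value of the operator and of its first derivative per step. Its a priori error bound has R-order $1+\alpha/2$ for all $h\le 1/2$, with constants independent of $h$, of the dimension and of the type of singularity. Each step solves an auxiliary quadratic equation that needs no further evaluations.

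For infinite $S$, no deterministic method has a higher uniform order per evaluation, even if it evaluates second derivatives. For such $S$, deterministic methods using values and first derivatives have no uniform order above one if the Hölder condition is dropped, or if the integral bound is replaced by the operator norm.

**AMS Subject Classification:** 65J15, 65H10, 65Y20

**Key Words:** Kantorovich condition, singular solution, recurrence relation, semilocal convergence, optimal order, maximum norm

## 1. Introduction

Many integral equations and nonlinear systems take the form

$$T(x)=0,$$

where $T$ maps an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$. Kantorovich [1] proved that a solution exists, and that Newton's method finds it, when a number $h$ computed from the initial data is at most $1/2$. Rall [2] treated this theorem by recurrence relations, a technique since applied to many methods of higher order. Jaiswal and Panday [3] applied it, for a bounded and Lipschitz continuous second derivative, to the method of Sharma and Gupta [4]:

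$$
\begin{aligned}
y_n&=x_n-\tfrac12\Gamma_nT(x_n),\qquad \Gamma_n=[T'(x_n)]^{-1},\\
z_n&=x_n-[T'(y_n)]^{-1}T(x_n),\\
x_{n+1}&=z_n-\big(2[T'(y_n)]^{-1}-\Gamma_n\big)T(z_n).
\end{aligned}\tag{1}
$$

The aim of such an analysis is an a priori bound

$$\|x_n-x^*\|\le C\rho\,\zeta^{r^n},\qquad \zeta<1,\quad r>1,\tag{2}$$

where $\rho$ bounds the first Newton step. These bounds degenerate at or before $h=1/2$. For $T(x)=x-(1+x^2)/2$ and $x_0=0$, Newton's method has the error $2^{-n}$ and method (1) has the error $(13/54)^n$.

We ask whether some method satisfies (2) on the whole range $h\le1/2$, and with which $r$. One *evaluation* means the pair $T(x),T'(x)$ at one point. A method has *uniform R-order* $r$ on a class of equations if (2) holds after $n$ evaluations with the same $C$ and $\zeta$ throughout the class. This differs from the local order at a fixed simple root, for which see [5].

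Convergence to singular roots and its acceleration have been studied by Decker and Kelley [6], Griewank [7], Kelley [8], Oberlin and Wright [9] and, recently, in [10]. Closest to our method are the tensor methods of Schnabel and Frank [11], which also build a quadratic model without second derivatives. They have local multistep order $3/2$ when the rank deficiency is one [12]. These convergence results are local. They rest on assumptions about the singularity, such as a one-dimensional null space or a regularity condition of second order. We make no such assumption. For positive polynomial systems, global linear convergence of Newton's method was proved in [13].

Let $S$ be a compact Hausdorff space and let $X=C(S)$ be the space of real continuous functions with the maximum norm. Products, absolute values and inequalities of functions are pointwise. Let $T$ be twice Fréchet differentiable and let $0<\alpha\le1$. Our conditions are as follows.

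**(C1)** $\Gamma_0=[T'(x_0)]^{-1}$ exists.

**(C2)** $\|\Gamma_0T(x_0)\|\le\rho$ for some $\rho>0$, and $\overline{B(x_0,2\rho)}\subset\Omega$.

**(C3)** For each $x$ in this ball and each $s\in S$ there is a Radon probability measure $\pi_{x,s}$ on $S$ such that
$$\big|[\Gamma_0T''(x)(u,u)](s)\big|\le K\int u^2\,d\pi_{x,s},\qquad u\in X.$$

**(C4)** $\|\Gamma_0(T''(x)-T''(z))\|\le L\|x-z\|^\alpha$ for $x,z$ in this ball.

We put $h=K\rho$. The measures in (C3) need not be known, and they may depend on $x$ and $s$ in any way.

Condition (C3) covers the usual ways of computing $K$. If the quadratic form is $\iint u(t)u(t')\,d\mu$ with $\|\mu\|\le K$, then (C3) follows from $2|u(t)u(t')|\le u(t)^2+u(t')^2$. Thus in $\mathbb R^N$ one may take

$$K=\sup_x\max_i\sum_{j,k}|\partial_j\partial_k(\Gamma_0T)_i(x)|,$$

and the integral equation of [3] is also of this type. Condition (C3) implies $\|\Gamma_0T''(x)\|\le K$. By Grothendieck's theorem [14] the converse holds up to an absolute factor. Theorem 11 shows that this factor matters at $h=1/2$.

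Assume (C1)–(C4) and $h\le1/2$ from now on. We normalize the equation by setting

$$F(x)=\frac1{2\rho}\Gamma_0T(x_0+2\rho x),\qquad G(x)=x-F(x),\qquad \ell=L(2\rho)^{1+\alpha}.$$

We work in the new variable, in which distances are divided by $2\rho$. On the closed unit ball $\mathbb B$ we have

$$\|G(0)\|\le\tfrac12,\qquad G'(0)=0,\tag{3}$$

$$|G''(x)(u,v)(s)|\le\tfrac12\int(u^2+v^2)\,d\pi_{x,s},\tag{4}$$

$$\|G''(x)-G''(z)\|\le\ell\|x-z\|^\alpha,\tag{5}$$

where (4) follows by polarization. Hence $\|G''(x)\|\le1$, $\|G'(x)\|\le1$ and $G(\mathbb B)\subset\mathbb B$.

We use Kantorovich's theorem [1] in the following form. In any Banach space, (3) and $\|G''\|\le1$ on $\mathbb B$ imply that $F$ has exactly one zero $x^*$ in $\mathbb B$. The Newton iterates from $0$ lie in $\mathbb B$ and satisfy

$$\|x_n-x^*\|\le2^{-n},\qquad\|F(x_n)\|\le\tfrac12\,4^{-n},\qquad\|F'(x_n)^{-1}\|\le2^n.\tag{6}$$

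For $z\in\mathbb B$ define the model

$$M_z(x)=G(z)+G'(z)\Big[(x-z)+\tfrac12\,z\,(x-z)^2\Big],\tag{7}$$

and let $\Pi$ denote pointwise truncation to $[-1,1]$. After a fixed number of Newton steps, our method determines $x_{n+1}\in\mathbb B$ from

$$x_{n+1}=\Pi M_{x_n}(x_{n+1}).\tag{8}$$

It uses one evaluation per step. We count evaluations only, and not the arithmetic needed to solve (8). Put

$$p=1+\frac\alpha2,\qquad q=\frac{2+\alpha}{\alpha}.$$

Theorem 9 shows that the method has uniform R-order $p$ for given $\alpha$ and $\ell$. Theorem 10 shows that, for infinite $S$ and $\ell>0$, this is optimal among deterministic methods. For a Lipschitz second derivative the optimal order is therefore $3/2$.

The idea is as follows. Where $|x^*(s)|$ is close to $1$, Kantorovich's inequalities are nearly equalities. This forces the true quadratic term to agree with the one in (7), up to a variance and a small defect. The variance need not be negligible at any single point, but its accumulated effect on the solution is.

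Below, $C$ and $c$ denote positive constants that depend only on $\alpha$ and $\ell$ and may change from line to line.

**Lemma 1.** *If $x\in\mathbb B$, $v\in X$ and $|v|\le\sqrt{2-x^2}$, then $\|G'(x)v\|\le1$. Moreover,*

$$\sqrt{2-x^2}\ge1+\tfrac25(1-|x|).\tag{9}$$

*Proof.* We have $G'(x)v=\int_0^1G''(tx)(x,v)\,dt$, and (4) applies with $x^2+v^2\le2$. Inequality (9) holds for $|x|=0$ and $|x|=1$, and its left side is concave in $|x|$. □

**Lemma 2.** *For $z\in\mathbb B$, the map $\Phi=\Pi M_z$ has a unique fixed point in $\mathbb B$, and successive approximations converge to it. For $x,x'\in\mathbb B$,*

$$\|x-x'\|^2\le8\big(\|x-\Phi(x)\|+\|x'-\Phi(x')\|\big).\tag{10}$$

*Proof.* Put $d=|x-x'|$, $m=\|d\|$ and $b=(x+x')/2$. Then $|b|\le1-d/2$ and

$$M_z(x)-M_z(x')=G'(z)\big[(x-x')(1-z^2+zb)\big].$$

Apply the Cauchy–Schwarz inequality to $(\sqrt{1-z^2},z)$ and $(\sqrt{1-z^2},b)$. This gives

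$$(1-z^2+zb)^2\le1-z^2+b^2\le(2-z^2)\frac{1+b^2}2\le(2-z^2)\Big(1-\frac d8\Big)^2.$$

Since $d-d^2/8$ increases on $[0,2]$, Lemma 1 yields $\|\Phi(x)-\Phi(x')\|\le m-m^2/8$. This proves (10) and uniqueness. By induction $\Phi^k(\mathbb B)$ has diameter at most $8/(k+4)$, so successive approximations converge to a fixed point. □

**Lemma 3.** *Let $g(x)=\pm G(x)(s)$ for a fixed $s$ and a fixed sign, and define*

$$\gamma_g(x)=1-g''(x)(x,x)+\|g''(x)(x,\cdot)-g'(x)\|.\tag{11}$$

*Then, for $x,x'\in\mathbb B$,*

$$0\le\gamma_g(x)\le C(1-g(x))^{1/q},\qquad|\gamma_g(x)-\gamma_g(x')|\le C\|x-x'\|^\alpha.$$

*Proof.* Nonnegativity and the last estimate follow from $\|g''\|\le1$ and (5). Put $\Delta=1-g(x)\in[0,2]$ and $\delta(t)=1-g''(tx)(x,x)\ge0$. By Taylor's formula,

$$\int_0^1(1-t)\delta(t)\,dt=\tfrac12+g(0)-g(x)\le\Delta.$$

Let $0<\theta\le1/2$. Then $\int_0^{1-\theta}\delta\le\Delta/\theta$. So $\delta(t)\le\Delta/\theta^2$ for some $t\in[1-2\theta,1-\theta]$, and hence

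$$\delta(1)\le\Delta/\theta^2+2\ell\theta^\alpha.$$

Next put $b(t)=g''(tx)(x,\cdot)$. For $\|v\|\le1$ and $0\le t\le1-\theta$, the points $\theta v$ and $tx+\theta v$ lie in $\mathbb B$. Therefore

$$
\begin{aligned}
t&\ge g'(tx+\theta v)x-g'(\theta v)x\\
&\ge t-\int_0^t\delta+\theta\,[b(t)-b(0)]v-2\ell\theta^{1+\alpha}.
\end{aligned}
$$

Thus $\|b(t)-b(0)\|\le\Delta/\theta^2+2\ell\theta^\alpha$. By (5), the same bound with $3\ell$ in place of $2\ell$ holds for all $t\in[0,1]$. Since $g'(x)=\int_0^1b(t)\,dt$, we obtain

$$\gamma_g(x)\le3\Delta/\theta^2+8\ell\theta^\alpha.$$

Take $\theta=\frac12(\Delta/2)^{1/(2+\alpha)}$, or let $\theta\to0$ if $\Delta=0$. □

## 2. Recurrence Relations for the Method

Let $D$ be a bounded linear operator on $C(S)$, and let $D_s$ be the measure representing $v\mapsto(Dv)(s)$. For $f\in C(S)$ write $(|D|f)(s)=\int f\,d|D_s|$. This function is bounded but need not be continuous. For $f\ge0$,

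$$(|D|f)(s)=\sup\{(Dv)(s):v\in C(S),\ |v|\le f\}.\tag{12}$$

The following objects are used only in the analysis:

$$A=G'(x^*),\qquad P=|A|,\qquad y=1-|x^*|.$$

Here $P$ is positive and $P1\le1$. For $\eta>0$ and any bounded function $f$ on $S$, define

$$[f]_\eta=\inf\big\{t>0:\ |f|\le(I-P)\psi+\eta t\ \text{ for some }\psi\in C(S),\ 0\le\psi\le t\big\}.\tag{13}$$

This definition is borrowed from the potential theory of Markov chains, as is the use of a square as test function in Lemma 8. It has the following immediate properties.

(a) $[\,\cdot\,]_\eta$ is a seminorm, and $[f]_\eta\le[f']_\eta$ if $|f|\le|f'|$.

(b) $[f]_\eta\le\|f\|/\eta$.

(c) $[f]_w\le[f]_\eta\le(w/\eta)[f]_w$ for $\eta\le w$.

(d) If $|f|\le(I-P)\psi+|f'|$ with $0\le\psi\in C(S)$, then $[f]_\eta\le\|\psi\|+[f']_\eta$.

Lemma 1 and (12) give $P(1+\frac25y)\le1$, that is, $Py\le\frac52(I-P)1$. Also $y=(I-P)y+Py$. By (d), for every $\eta>0$,

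$$[Py]_\eta\le\tfrac52,\qquad[y]_\eta\le\tfrac72.\tag{14}$$

**Lemma 4.** *If $x\in\mathbb B$ and $[F(x)]_w\le w$, then $\|x-x^*\|\le11w$.*

*Proof.* Let $t>w$, and choose $0\le\psi\le t$ with $|F(x)|\le(I-P)\psi+t^2$. Put

$$d=|x-x^*|,\quad m=\|d\|,\quad x_\theta=x^*+\theta(x-x^*),\quad D=\int_0^1G'(x_\theta)\,d\theta.$$

Then $d\le|F(x)|+|D|d$. Since $\|D-A\|\le m/2$, we also have $|D|\psi\le P\psi+mt/2$. With $f=(d-\psi)_+$ it follows that

$$d-\psi\le|D|f+mt/2+t^2.\tag{15}$$

Put $\mu=\|f\|\le2$, so that $m\le\mu+t$, and put $\theta'=\min(\theta,1-\theta)$. Both ends of the segment lie in $\mathbb B$, so $1-|x_\theta|\ge\theta'd\ge\theta'f$. For $|v|\le f$, Lemma 1 now gives

$$\|G'(x_\theta)v\|\le\Big\|\frac f{1+\frac25\theta'f}\Big\|=\frac\mu{1+\frac25\theta'\mu}\le\mu-\tfrac27\theta'\mu^2.$$

Integrating in $\theta$ and using (12), we get $|D|f\le\mu-\mu^2/14$. If $\mu>0$, taking the maximum in (15) gives $\mu^2\le7\mu t+21t^2$. Hence $\mu\le10t$ and $m\le11t$. Let $t\downarrow w$. □

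For each $s$, choose the sign in $g_s(x)=\pm G(x)(s)$ so that $g_s(x^*)=|x^*(s)|$. Define the defect

$$\gamma(s)=\gamma_{g_s}(x^*).$$

Lemma 3 gives $\gamma\le Cy^{1/q}$.

**Lemma 5.** *For $u\in X$ and $s\in S$,*

$$|g_s''(x^*)(u,u)|\le2P(u^2)(s)+6\gamma(s)\|u\|^2.$$

*Proof.* Write $B=g_s''(x^*)$, $\pi(f)=\int f\,d\pi_{x^*,s}$ and $\gamma=\gamma(s)$. By (4), the symmetric form $E(v,v')=\pi(vv')-B(v,v')$ satisfies $0\le E(v,v)\le2\pi(v^2)$. Moreover,

$$E(x^*,x^*)+\pi(1-x^{*2})=1-B(x^*,x^*)\le\gamma,$$

and both terms on the left are nonnegative. Let $f=u^2$. By the Cauchy–Schwarz inequality for $E$ and by (11),

$$
\begin{aligned}
\pi(f)&=\pi\big(f(1-x^{*2})\big)+E(x^*,fx^*)+B(x^*,fx^*)\\
&\le\gamma\|f\|+\sqrt{2\gamma\|f\|\pi(f)}+Pf(s)+\gamma\|f\|\\
&\le\tfrac12\pi(f)+Pf(s)+3\gamma\|f\|.
\end{aligned}
$$

Since $|B(u,u)|\le\pi(f)$, the lemma follows. □

**Lemma 6.** *For $0<\eta\le1$ we have $[\gamma]_\eta\le C\eta^{2/q-1}$.*

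*Proof.* Let $0<\sigma\le1$ and $\psi=\min(y,\sigma)$. Take $s$ with $y(s)\le\sigma$ and $v\in X$ with $|v|\le\psi$. Then $x^*+v\in\mathbb B$, $v^2\le\sigma y$ and $1-g_s(x^*)=\psi(s)$. Taylor's formula and Lemma 5 give

$$1-g_s(x^*+v)\le\psi(s)-g_s'(x^*)v+\sigma Py(s)+3\gamma(s)\sigma^2+\ell\sigma^{2+\alpha}.$$

The two estimates of Lemma 3, together with $\alpha q=2+\alpha$, give

$$c\,\gamma(s)^q\le1-g_s(x^*+v)+\sigma^{2+\alpha}.$$

Combine these inequalities and take the infimum over $v$, using (12). Since $2q/(q-1)=2+\alpha$, Young's inequality gives $3\gamma\sigma^2\le\frac c2\gamma^q+C\sigma^{2+\alpha}$. Thus

$$\tfrac c2\,\gamma^q\,\mathbf 1_{\{y\le\sigma\}}\le(I-P)\psi+\sigma Py+C\sigma^{2+\alpha}.$$

This also holds where $y>\sigma$, because there $\psi=\sigma\ge P\psi$. By (b), (d) and (14),

$$\big[\gamma^q\mathbf 1_{\{y\le\sigma\}}\big]_\eta\le C\sigma\qquad\text{for }\ \sigma\le\sigma_*:=\eta^{1/(1+\alpha)}.\tag{16}$$

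Let $\sigma_j=2^j\eta$, and let $J\ge0$ be the largest index with $\sigma_J\le\sigma_*$. Put $S_0=\{y\le\eta\}$ and $S_j=\{\sigma_j/2<y\le\sigma_j\}$ for $1\le j\le J$. On $S_j$ we have $\sigma_j\le2y+\eta$, so $[\mathbf 1_{S_j}]_\eta\le8/\sigma_j$ by (14). From $\gamma\le\sigma_j^{2/q}(1+\gamma^q/\sigma_j^2)$ and (16) we get

$$[\gamma\mathbf 1_{S_j}]_\eta\le C\sigma_j^{2/q-1}.$$

As $q\ge3$, these bounds add up to at most $C\eta^{2/q-1}$.

On the rest of $S$ we have $y>\sigma_*/2$, and so

$$\gamma\le Cy^{1/q}\le C\sigma_*^{1/q-1}y\le C\eta^{2/q-1}y.$$

The last step uses $2/(1+\alpha)\le2-\alpha$. An application of (14) finishes the proof. □

**Lemma 7.** *Let $x,z\in\mathbb B$ lie within distance $r\le2$ of $x^*$. Put $u=x-z$ and $V=P(u^2)-(Au)^2$. Then $V\ge0$ and*

$$|G(x)-M_z(x)|\le C\big(V+\gamma r^2+r^{2+\alpha}\big).$$

*Proof.* The Cauchy–Schwarz inequality and $P1\le1$ give $V\ge0$. By Taylor's formula and (5),

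$$G(x)-M_z(x)=\tfrac12\big[G''(x^*)(u,u)-A(x^*u^2)\big]+O(r^{2+\alpha}).$$

Fix $s$, and let $V$, $\gamma$ and the values of $P$ be taken at $s$. Put

$$a=g_s'(x^*),\qquad B=g_s''(x^*),\qquad m=a(u),\qquad u'=u-mx^*.$$

Then $|m|\le2r$ and $\|u'\|\le4r$. By (11),

$$B(u,u)=B(u',u')+2mB(x^*,u)-m^2B(x^*,x^*)=B(u',u')+m^2+O(\gamma r^2).$$

Write the measure $a$ as $\omega|a|$, where $\omega$ is a Borel function with values $\pm1$. Note that $|a|=|A_s|$. Again by (11),

$$\int|x^*-\omega|\,d|a|=\int(1-\omega x^*)\,d|a|\le1-a(x^*)\le\gamma.$$

Replacing $x^*$ by $\omega$ under the integral sign therefore gives

$$a(x^*u^2)=P(u^2)+O(\gamma r^2),$$

$$P(u'^2)=P(u^2)-2m^2+m^2P1+O(\gamma r^2)\le V+C\gamma r^2.$$

Lemma 5 now yields $|B(u',u')|\le2V+C\gamma r^2$. Consequently $|B(u,u)-a(x^*u^2)|\le3V+C\gamma r^2$. □

These estimates lead to the recurrence relation of the method.

**Lemma 8.** *There is a constant $C_1\ge1$, depending only on $\alpha$ and $\ell$, with the following property. Let $0<w\le1$ and $x,z\in\mathbb B$, and suppose that*

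$$[F(z)]_w\le w,\qquad\|x-\Pi M_z(x)\|\le w^{2+\alpha}.$$

*Then $[F(x)]_{w'}\le w'$ for $w'=C_1w^p$.*

*Proof.* For every $x'\in\mathbb B$ we have $G(x')\in\mathbb B$, and hence

$$|G(x')-\Pi M_z(x')|\le|G(x')-M_z(x')|\le\|x'-z\|^2.\tag{17}$$

Lemma 4 gives $\|z-x^*\|\le11w$. Thus $\|x^*-\Pi M_z(x^*)\|\le121w^2$, and (10) gives $\|x-x^*\|\le32w$. In particular $u=x-z$ satisfies $\|u\|\le43w$. By (17),

$$|F(x)|\le|G(x)-M_z(x)|+w^{2+\alpha}\le Cw^2.\tag{18}$$

The identity

$$u-Au=F(x)-F(z)+\big[G(x)-G(z)-Au\big]$$

now shows that $|u-Au|\le|F(z)|+Cw^2$.

Put $\psi=\|u\|^2-u^2\ge0$. Then $(I-P)\psi\ge P(u^2)-u^2$, and so

$$V=P(u^2)-u^2+(u+Au)(u-Au)\le(I-P)\psi+Cw|F(z)|+Cw^3.$$

Take $\eta=w^p$. Then $w^2\le\eta\le w$ and $w^3\le w^{2+\alpha}=\eta^2$. Properties (b)–(d) give

$$[V]_\eta\le Cw^2+Cw^3/\eta\le C\eta.$$

Since $\eta^{2/q}=w^\alpha$, Lemma 6 gives $[\gamma w^2]_\eta\le Cw^{2+\alpha}/\eta=C\eta$. By Lemma 7 and the first inequality of (18), we conclude that $[F(x)]_\eta\le C_1\eta$ for some $C_1\ge1$. Finally, $[F(x)]_{w'}\le[F(x)]_\eta\le w'$ by (c). □

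## 3. Semilocal Convergence

We now state the convergence theorem in the original variable.

**Theorem 9.** *Let $S$ be a compact Hausdorff space and let $T:\Omega\subseteq C(S)\to Y$ be twice Fréchet differentiable. Assume (C1)–(C4) and $h=K\rho\le1/2$. There is an integer $n_0$, depending only on $\alpha$ and $\ell=L(2\rho)^{1+\alpha}$, such that the following holds.*

*The sequence produced by $n_0$ Newton steps followed by method (8) is well defined and remains in $\overline{B(x_0,2\rho)}$. It converges to the unique solution $x^*$ of $T(x)=0$ in this ball, and*

$$\|x_n-x^*\|\le22\rho\,\zeta^{p^n}\quad(n\ge0),\qquad p=1+\frac\alpha2,\quad\zeta=2^{-p^{-n_0}}.\tag{19}$$

*Proof.* We use the normalized variable. Existence and uniqueness are part of Kantorovich's theorem. The iterates are defined and lie in $\mathbb B$ by that theorem and Lemma 2.

Choose $n_0$ with $C_1^{2/\alpha}2^{-n_0}\le1/2$, and set

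$$w_{n_0}=2^{-n_0},\qquad w_{n+1}=C_1w_n^p\quad(n\ge n_0).$$

Then $C_1^{2/\alpha}w_{n+1}=(C_1^{2/\alpha}w_n)^p$, so that

$$w_n\le2^{-p^{n-n_0}}=\zeta^{p^n}<1.$$

By (6) and (b), the inequality $[F(x_n)]_{w_n}\le w_n$ holds for $n=n_0$. By Lemma 8 it holds for all $n\ge n_0$. Lemma 4 then gives $\|x_n-x^*\|\le11\zeta^{p^n}$. For $n<n_0$ the same bound follows from (6), because $\zeta^{p^n}>1/2$. Multiplication by $2\rho$ gives (19). □

Thus the error $\varepsilon\rho$ is reached after $\log_p\log(1/\varepsilon)+O(1)$ evaluations, whereas Newton's method can need $\log_2(1/\varepsilon)$ of them. By Lemma 8, it is enough to solve (8) in $\mathbb B$ with a residual of at most $w_n^{2+\alpha}$. By Lemma 2, finitely many successive approximations achieve this. We have not computed a numerical value of $n_0$.

## 4. Optimality of the Order

In this section an algorithm is any deterministic rule that chooses points $z_0,\dots,z_{n-1}$, each from the earlier evaluations, and then returns an approximation. We use the resisting oracle technique of Nemirovsky and Yudin [15]. Jang and Ryu [16] recently applied it to fixed point problems with derivative information.

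We take $T=I-G$, $x_0=0$, $\rho=1/2$ and $K=1$. If $S$ is infinite, it suffices to construct $G$ on $\mathbb R^N$ with the maximum norm. Indeed, choose points $s_1,\dots,s_N$ and continuous functions $0\le f_j\le1$ with disjoint supports and $f_j(s_j)=1$. The operator

$$x\mapsto\sum_jG_j\big(x(s_1),\dots,x(s_N)\big)f_j$$

inherits the hypotheses, and its evaluations are determined by those of $G$. Distances between fixed points are preserved.

**Theorem 10.** *Let $S$ be infinite, $0<\alpha\le1$ and $\ell>0$. There is $\zeta_1\in(0,1)$, depending only on $\alpha$ and $\ell$, with the following property. For every $n\ge1$ and every deterministic algorithm that evaluates $T$, $T'$ and $T''$ at $n$ points, there is an operator satisfying (3)–(5) on which the error is at least $\zeta_1^{p^n}$.*

*Proof.* Fix a smooth function $\chi$ with compact support in $(-\frac34,1)\times(\frac12,\frac32)$ that equals $1$ on $[-\frac12,0]\times\{1\}$. Choose $c_0\in(0,1]$ with $c_0(|\chi_{aa}|+2|\chi_{ab}|+|\chi_{bb}|)\le\frac12$. For $\sigma\in\{0,1\}$ put

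$$H^\sigma(a,b)=(1+a)_+^{2+\alpha}+\sigma c_0\chi(a,b).$$

The second derivative of the first term is at least $1/2$ on the support of $\chi$. Hence, for $a\le0$,

$$2|H^\sigma_{ab}|+|H^\sigma_{bb}|\le H^\sigma_{aa}\le7.\tag{20}$$

Divide the coordinates into blocks $I_0,\dots,I_n$ with $|I_k|=k+3$. For $j\in I_0$ let $G_j=-\sigma_j/2$. For $j\in I_k$ with $k\ge1$ let

$$G_j(x)=\tfrac12+\tfrac12x_j^2-\lambda\varepsilon_k^{2+\alpha}H^{\sigma_j}\Big(\frac{x_j-1}{\varepsilon_k},\frac{\varphi_{k-1}(x)}{\varepsilon_k}\Big).$$

Here $0<\lambda\le1/16$, $0<\varepsilon_k\le1/4$, $\sigma_j\in\{0,1\}$, and $\varphi_k$ is a linear functional of norm one supported on $I_k$.

Condition (3) holds. By (20), the absolute values of the entries of each Hessian add up to at most one on $\mathbb B$, which gives (4). The scaling leaves the Hölder constant of the second derivatives unchanged. So (5) holds once $\lambda$ is small in terms of $\alpha$ and $\ell$.

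We next fix the numbers $\varepsilon_k$. Suppose that $\varphi_{k-1}(x)=\varepsilon_k$, and write $x_j=1-\varepsilon_kr$ with $0\le r\le1/2$. The equation $x_j=G_j(x)$ becomes

$$r^2-\mu(1-r)^{2+\alpha}=\sigma_jc_0\mu,\qquad\mu=2\lambda\varepsilon_k^\alpha\le\tfrac18.$$

It has a unique solution $r_{\sigma_j}\in(0,1/2)$, and $r_0<r_1\le\sqrt{2\mu}$. The derivative of the left side is at most $4\sqrt\mu$ on $[0,r_1]$. Therefore $r_1-r_0\ge c_0\sqrt\mu/4$. Define

$$\varepsilon_1=\tfrac14,\qquad\varepsilon_{k+1}=\tfrac12\varepsilon_k(r_1-r_0).$$

These numbers do not depend on the algorithm, and $\varepsilon_{k+1}\ge c_1\varepsilon_k^p$ with $c_1=c_0\sqrt{2\lambda}/8<1$. Hence $\varepsilon_{n+1}\ge\zeta_1^{p^n}$ for $\zeta_1=c_1^{2/\alpha}/4$.

When the algorithm announces $z_k$, choose $\varphi_k$ so that its coefficients add up to zero and

$$\varphi_k(z_0)=\dots=\varphi_k(z_k)=0.$$

These are $k+2$ homogeneous conditions on $k+3$ coefficients. For $j\in I_k$, put $\sigma_j=1$ if the corresponding coefficient is negative and $\sigma_j=0$ otherwise. The evaluations at $z_k$ are independent of all later choices, because $\chi$ vanishes near $b=0$.

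The positive coefficients of $\varphi_k$ add up to $1/2$ and the negative ones to $-1/2$. By induction over the blocks, the fixed point in $\mathbb B$ satisfies $\varphi_k(x^*)=\varepsilon_{k+1}$ for $k<n$. On $I_n$ we may take either all $\sigma_j=0$ or all $\sigma_j=1$. The two operators give the same $n$ evaluations, and their fixed points are $2\varepsilon_{n+1}$ apart. For one of them the error is at least $\varepsilon_{n+1}$. □

Letting $\alpha\to0$ shows that, for infinite $S$, no uniform R-order above one is possible under (C1)–(C3) alone. The next theorem shows that (C3) cannot be replaced by a norm bound. It uses the bilinear form of the Clauser–Horne–Shimony–Holt inequality, a standard example in the theory of Grothendieck's inequality [14].

**Theorem 11.** *Let $S$ be infinite and $n\ge1$. For every deterministic algorithm that evaluates $T$ and $T'$ at $n$ points, there is a quadratic operator satisfying (3) and $\|G''\|\le1$ on which the error is at least $\frac13(\sqrt2-1)^n$.*

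*Proof.* Let $0<\kappa<1$ and $\lambda=(1+\kappa)^{-2}$. We take $G_j(x)=\frac12+\frac\lambda2x_j^2$ for all $j$ except for distinct indices $j_0,\dots,j_n$. For these we put $G_{j_0}=0$ and

$$G_{j_k}(x)=\tfrac12+\tfrac\lambda2x_{j_k}^2-\tfrac\lambda4\big(x_{j_k}-\varphi_k(x)\big)^2,\qquad1\le k\le n.\tag{21}$$

The linear functionals $\varphi_k$ will satisfy

$$|\varphi_k(x)-x_{j_{k-1}}|\le\kappa\|x\|,\qquad\varphi_k(z_i)=(z_i)_{j_k}\quad(i<k).\tag{22}$$

The second derivative of (21) is

$$\tfrac\lambda2\Big[u_{j_k}\big(v_{j_k}+\varphi_k(v)\big)+\varphi_k(u)\big(v_{j_k}-\varphi_k(v)\big)\Big].$$

Since $|a+b|+|a-b|=2\max(|a|,|b|)$, its norm is at most one.

Start with $I_{-1}=\{1,\dots,N\}$. When $z_k$ is announced, let $D_k$ be the absolutely convex hull of the $N$ vectors $((z_0)_j,\dots,(z_k)_j)$. By the usual volume estimate, $D_k$ is covered by at most $(1+4/\kappa)^n$ translates of $\frac\kappa2D_k$. Among the unused indices of $I_{k-1}$, let $I_k$ be a largest set whose vectors lie in one translate, and choose $j_k\in I_k$. At the end choose an unused $j_n\in I_{n-1}$. All these choices are possible if $N$ is large in terms of $n$ and $\kappa$.

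Both $j_{k-1}$ and $j_k$ lie in $I_{k-1}$. Their vectors at that stage therefore differ by an element of $\kappa D_{k-1}$, and this provides $\varphi_k$ satisfying (22). The last term of (21) vanishes at $z_i$, together with its first derivative, for $i<k$. So later choices do not affect earlier evaluations. Deleting this term for $k=n$ gives a second operator with the same $n$ evaluations.

Each operator has a fixed point $x^*$ in $\mathbb B$. Put $e_k=1-x^*_{j_k}\in[0,2]$. For the first operator,

$$e_0=1,\qquad2e_k^2=(e_k-e_{k-1})^2+O(\kappa),$$

with absolute constants. Thus $(1+\sqrt2)e_k\ge e_{k-1}-O(\sqrt\kappa)$, and $e_n\ge(\sqrt2-1)^n-O(\sqrt\kappa)$. For the second operator $e_n=O(\sqrt\kappa)$. For small $\kappa$ the two fixed points are at least $\frac23(\sqrt2-1)^n$ apart. □

**Remark 12.** If $T''$ may be evaluated, the order $p$ is attainable under (3), (5) and $\|G''\|\le1$ in any Banach space, by a less explicit rule.

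To see this, let $x\in\mathbb B$, $r=\|F(x)\|$ and $d_n=\|x-x_n\|$, where $x_n$ are the Newton iterates. By (6), $d_0\le1$ and $d_{n+1}\le2^n(r+d_n^2/2)$. Induction gives $d_n\le2^{-n}(1+2r4^n)$ as long as $2r4^n\le1$. For $0<r\le1/2$, the largest such $n$ yields $\|x-x^*\|\le3\cdot2^{-n}\le9\sqrt r$. For other $r$ this bound is immediate.

Now let $z\in\mathbb B$ and $\|z-x^*\|\le w$. Choose any $x\in\mathbb B$ with $\|x-z\|\le w$ at which the quadratic Taylor polynomial of $F$ about $z$ has norm at most $\ell w^{2+\alpha}/2$. The point $x^*$ is one such choice. Then $\|F(x)\|\le\ell w^{2+\alpha}$, and so $\|x-x^*\|\le9\sqrt\ell\,w^p$. The content of Theorem 9 is that under (C3) the same order is reached without second derivatives.

## 5. Numerical Result

On $C[0,1]$ consider the integral equation $T(x)=0$ with

$$T(x)(s)=x(s)-a(s)-\tfrac12\,x(s)\int_0^1x(st)\,dt,\qquad\|a\|\le\tfrac12.\tag{23}$$

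For $x_0=0$ we have $\Gamma_0=I$, and we take $\rho=1/2$. Also

$$|T''(x)(u,u)(s)|\le\tfrac12u(s)^2+\tfrac12\int_0^1u(st)^2\,dt.$$

So (C1)–(C4) hold with $K=1$, $L=0$, $\alpha=1$ and $h=1/2$. Theorem 9 gives one error bound of R-order $3/2$ for all these functions $a$.

For $a\equiv1/2$ the solution is $x^*\equiv1$, and

$$T'(x^*)v(s)=\tfrac12\Big(v(s)-\int_0^1v(st)\,dt\Big).$$

The null space of this operator consists of the constants. The functions $s^\delta$ stay at distance $1/2$ from the constants, while their images tend to zero as $\delta\to0$. Hence $T'(x^*)$ is singular and its range is not closed.

In this case the iterates are constant functions, so the errors $e_n$ can be found exactly. Method (8) gives

$$e_{n+1}=e_n\,\frac{\sqrt{e_n(2-e_n)}}{1+\sqrt{e_n(2-e_n)}}\sim\sqrt2\,e_n^{3/2}.\tag{24}$$

Table 1 lists the errors after $n$ values of $T$ and $n$ values of $T'$, which pay for $n/2$ steps of method (1). Method (8) is applied directly from $x_0$, and its errors are computed from (24).

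Table 1: Errors for equation (23) with $a\equiv1/2$

| $n$ | Newton's method | Method (1) | Method (8) |
|---|---|---|---|
| 2 | $2.5\cdot10^{-1}$ | $2.4\cdot10^{-1}$ | $2.3\cdot10^{-1}$ |
| 4 | $6.3\cdot10^{-2}$ | $5.8\cdot10^{-2}$ | $2.7\cdot10^{-2}$ |
| 6 | $1.6\cdot10^{-2}$ | $1.4\cdot10^{-2}$ | $4.5\cdot10^{-4}$ |
| 8 | $3.9\cdot10^{-3}$ | $3.4\cdot10^{-3}$ | $6.6\cdot10^{-8}$ |
| 10 | $9.8\cdot10^{-4}$ | $8.1\cdot10^{-4}$ | $1.7\cdot10^{-16}$ |
| 12 | $2.4\cdot10^{-4}$ | $1.9\cdot10^{-4}$ | $7.7\cdot10^{-36}$ |
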